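# Hybrid differential games with boundary controls: a sharp density condition for existence of value

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how unbounded the control operator of a zero-sum differential game in a Hilbert space can be before the Isaacs condition ceases to guarantee an Elliott–Kalton value. The linear part of the dynamics generates a contraction semigroup, and a state-independent input enters through an $L^\infty$-admissible operator $B$. Call an input direction $v$ *thin* if $\|(1+i\omega+A)^{-1}Bv\|^2\,d\omega$ has upper Beurling density zero. Suppose that the Isaacs condition holds and that the continuous controls act through $B$ in thin directions only. Then the hybrid game has a value if the maximizer has no switching control, and in general for all but countably many surcharges on the maximizer's switching cost. Conversely, every direction which is not thin carries a linear pursuit game with separated controls and no value. For Dirichlet control on a smooth bounded domain, in the usual state spaces, all directions are thin for the heat and Schrödinger equations, and no nonzero direction is thin for the wave equation.

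## 1. Introduction and preliminaries

Evans and Souganidis [4] used viscosity solutions to show that finite dimensional games with Elliott–Kalton strategies have a value under the Isaacs condition. Switching and impulse controls were added by Yong [17, 18]. Kocan, Soravia and Święch [9] treated evolution equations in Hilbert space, and Shaiju and Dharmatti [13] combined the two extensions. In both [9] and [13] the controls enter through a term with values in the state space. This excludes control of a partial differential equation from the boundary.

Later existence theorems cover path-dependent equations of parabolic type [1, 2] and Volterra equations with weakly singular kernels [6]. In those settings the sets of trajectories have compactness properties which boundary control of a conservative equation generally lacks. For boundary control of hyperbolic equations, the game theory known to us is linear-quadratic; see [12].

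Here we add an unbounded control term to the game of [13] and find the exact subspace of inputs in which the continuous controls may act freely without destroying the value. Switching controls may act in any direction. The answer depends on a density in the frequency variable, and it is not determined by smoothness. There is an actuator in $H^{-\theta}$ for every $\theta>0$ for which the value fails, and another, outside $H^{-1/2}$, which is thin.

The existence proof adapts the extremal shift of Krasovskii and Subbotin [10] (see also [11]) and Friedman's discrete games [5]. The counterexamples use spectral factorization. The role of the high-frequency behaviour of spectral factors in linear-quadratic boundary control is due to Staffans [14] and Weiss and Weiss [16]. Our short-pulse estimate is related to zero-class admissibility [8]. The transfinite construction of a strategy follows ideas in [3] and [7].

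The rest of this section gives the notation and the main results. Existence is proved in §2 and nonexistence in §3. In §4 we compute the thin directions in examples, and §5 contains closing remarks.

Let $\mathbb E$ and $Y$ be real separable Hilbert spaces, complexified when necessary. Let $-A$ generate a contraction semigroup $S(t)$ on $\mathbb E$, and let $\mathbb E_{-1}$ be the completion of $\mathbb E$ in the norm $\|(1+A)^{-1}x\|$. For a bounded operator $B:Y\to\mathbb E_{-1}$, put
$$(\mathcal Bw)(t)=\int_0^tS(t-s)Bw(s)\,ds,\qquad G(z)=(z+A)^{-1}B\quad(\operatorname{Re}z>0).$$

**(A0)** $B$ is $L^\infty$-admissible: $(\mathcal Bw)(1)\in\mathbb E$ and $\|(\mathcal Bw)(1)\|\le C_B\|w\|_\infty$ for all $w\in L^\infty(0,1;Y)$.

Every admissible operator in the usual $L^2$ sense [15] satisfies (A0). Cut the integrals for $\mathcal Bw$ and for $G(z)v=\int_0^\infty e^{-zt}S(t)Bv\,dt$ into unit intervals. This gives
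$$\|(\mathcal Bw)(t)\|\le C_B(1+t)\|w\|_\infty,\qquad M:=\sup_{\operatorname{Re}z\ge1}\|G(z)\|^2<\infty. \tag{1.1}$$
Write $\hat w$ for the Laplace transform. If $e^{-t}w\in L^2$, the Paley–Wiener theorem gives
$$\int_0^\infty e^{-2t}\|\mathcal Bw\|^2dt=\frac1{2\pi}\int_{\mathbb R}\|G(1+i\omega)\hat w(1+i\omega)\|^2d\omega\le M\int_0^\infty e^{-2t}\|w\|^2dt. \tag{1.2}$$

**DEFINITION 1.1.** For $v\in Y$ let
$$m_v(\omega)=\|G(1+i\omega)v\|^2,\qquad \Theta_R(v)=\frac1R\sup_{a\in\mathbb R}\int_a^{a+R}m_v\,d\omega,\qquad \Theta(v)=\lim_{R\to\infty}\Theta_R(v).$$
The set of *thin* directions is $Y_0=\{v:\Theta(v)=0\}$.

The function $R\mapsto R\Theta_R(v)$ is nondecreasing and subadditive, so the limit exists and equals $\inf_R\Theta_R(v)$. Since $\sqrt\Theta$ is a continuous seminorm, $Y_0$ is a closed subspace.

We now describe the game. Player 1 maximizes and player 2 minimizes. Player $i$ has a compact metric control set $U^i$ and a finite set of modes $D^i$. Player 2 also has a set of impulses $K\subset\mathbb E$, possibly empty. We write $d=(d^1,d^2)$.

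**(A1)** The function $f(x,u^1,u^2,d)\in\mathbb E$ is bounded, continuous and $L$-Lipschitz in $x$. The function $g(u^1,u^2,d)\in Y$ is continuous.

**(A2)** The running cost $k(x,u^1,u^2,d)\ge0$ is bounded, continuous and $L$-Lipschitz in $x$. The costs $c^1,c^2$ of switching between distinct modes, and the impulse cost $l:K\to\mathbb R$, are at least $c_0>0$.

A control $a$ of player 1 consists of a measurable $U^1$-valued function $u^1(\cdot)$ and a list of switches $(\theta^1_j,d^1_j)$. A control $b$ of player 2 consists of $u^2(\cdot)$, switches $(\theta^2_j,d^2_j)$ and impulses $(\tau_j,\xi_j)$. Switches and impulses are called *interventions*. In each list the times are nondecreasing and the total discounted cost is finite. Functions equal almost everywhere are identified.

The state equation is
$$\dot y+Ay=f(y,u^1,u^2,d)+Bg(u^1,u^2,d)+\dot\xi,\qquad y(0-)=x.$$
We understand it in the mild form
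$$y(t)=S(t)x+\int_0^tS(t-s)f\,ds+(\mathcal Bg)(t)+\sum_{\tau_j\le t}S(t-\tau_j)\xi_j .$$
By (1.1) and Picard iteration it has a unique locally bounded solution.

Fix $\lambda>0$. The payoff with *surcharge* $\epsilon\ge0$ is
$$\begin{aligned}J^\epsilon(a,b)={}&\int_0^\infty e^{-\lambda t}k\,dt-\sum_je^{-\lambda\theta^1_j}\big(c^1(d^1_{j-1},d^1_j)+\epsilon\big)\\&+\sum_je^{-\lambda\theta^2_j}c^2(d^2_{j-1},d^2_j)+\sum_je^{-\lambda\tau_j}l(\xi_j).\end{aligned}$$
A strategy maps the opponent's controls to one's own and is nonanticipating: controls which agree on $[0,t)$ receive responses which agree on $[0,t)$. For a given initial position $(x,d)$, let
$$V_+^\epsilon=\sup_\alpha\inf_bJ^\epsilon(\alpha(b),b),\qquad V_-^\epsilon=\inf_\beta\sup_aJ^\epsilon(a,\beta(a)),\qquad V_\pm=V^0_\pm ,$$
where $\alpha$ and $\beta$ range over strategies. The game has a value if $V_+=V_-$ at every initial position.

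The *Isaacs condition* says that, for all $x,p\in\mathbb E$, $q\in Y$ and $d$,
$$\max_{u^1}\min_{u^2}\,[\langle p,f\rangle+\langle q,g\rangle+k]=\min_{u^2}\max_{u^1}\,[\langle p,f\rangle+\langle q,g\rangle+k]. \tag{1.3}$$
For $g=0$ this is the condition in [13]. It holds whenever each of $f,g,k$ is the sum of a term free of $u^1$ and a term free of $u^2$.

Our main results are the following.

**Theorem 1.2.** *Assume (A0)–(A2) and (1.3). Suppose that*
$$g(u^1,u^2,d)-g(\tilde u^1,\tilde u^2,d)\in Y_0\quad\text{for all }u^i,\tilde u^i,d. \tag{1.4}$$
*Then*
$$\max\{V_+^{\epsilon'},V_-^{\epsilon'}\}\le\min\{V_+^{\epsilon},V_-^{\epsilon}\}\qquad(0\le\epsilon<\epsilon'). \tag{1.5}$$
*If $D^1$ is a singleton, the game has a value. In general, for all but countably many $\epsilon\ge0$, we have $V_+^\epsilon=V_-^\epsilon$ at every initial position.*

**Theorem 1.3.** *Assume (A0). Let $v\in Y\setminus Y_0$, $\lambda>0$ and $\Lambda\ge1$. The game without interventions given by*
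$$\dot y+Ay=(u^1-u^2)Bv,\qquad |u^1|\le1,\quad|u^2|\le\Lambda,\qquad k(y)=\min\{1,\|y\|\} \tag{1.6}$$
*satisfies (A1), (A2) and (1.3), but $V_-(0)=0<V_+(0)$.*

Thus, for a pair $(A,B)$ satisfying (A0), *all games satisfying (A1), (A2) and (1.3), with $D^1$ a singleton, have a value if and only if $Y_0=Y$.*

*Remark* 1.4. Exceptional surcharges occur even when $f=0$ and $g=0$. Take $D^i=\{0,1\}$, $K=\{0\}$ and $c^1=c^2=l=1$. Let $k=3\lambda$ if $d^1=d^2$ and $k=0$ otherwise, and start from equal modes. By switching whenever the opponent does, player 1 obtains $V_+\ge3$. By switching at time zero and also whenever the opponent does, player 2 obtains $V_-\le1$. So the main theorem of [13], which omits Yong's loop condition, needs a qualification. We use no result of [13] below.

## 2. Existence of value

Throughout this section the hypotheses of Theorem 1.2 hold. We state two lemmas and then give the proofs.

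Fix the initial position and $T>0$. Let $J^\epsilon_T$ be the part of the payoff incurred on $[0,T)$, and let $V^\epsilon_{\pm,T}$ be the corresponding values. The remaining part is nonnegative if player 1 stops intervening at time $T$. It is at most $e^{-\lambda T}\|k\|_\infty/\lambda$ if player 2 does so. Restricting and extending controls and strategies therefore gives
$$V^\epsilon_{\pm,T}\le V^\epsilon_\pm\le V^\epsilon_{\pm,T}+e^{-\lambda T}\|k\|_\infty/\lambda. \tag{2.1}$$
For the same reason, all these values lie in $[0,\|k\|_\infty/\lambda]$.

Put $\mathcal H=L^2(0,T;\mathbb E)$ and
$$\mathcal L(\phi,\gamma)(t)=\int_0^tS(t-s)\phi(s)\,ds+(\mathcal B\gamma)(t).$$
By (1.2), the operator $\mathcal L:L^2(0,T;\mathbb E\times Y)\to\mathcal H$ is bounded. Let $C_0\subset Y_0$ be the compact set of all differences in (1.4).

**Lemma 2.1.** *There is a function $\delta(h)\to0$, as $h\downarrow0$, with the following property. If $(\phi,\gamma)$ vanishes outside an interval of length $h$ in $[0,T]$, $\|\phi(t)\|\le2\|f\|_\infty$ and $\gamma(t)\in C_0$, then*
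$$\|\mathcal L(\phi,\gamma)\|_{\mathcal H}^2\le h\,\delta(h).$$

For an integer $N$, write $h=T/N$, $t_n=nh$ and $I_n=[t_n,t_{n+1})$. The next lemma couples two plays $(a,b)$ and $(\tilde a,\tilde b)$.

**Lemma 2.2.** *Let $\epsilon>0$. For every sufficiently small $\eta>0$ there are $N$ and a map $(a,\tilde b)\mapsto(\tilde a,b)$ between pairs of controls on $[0,T)$ such that:*

(i) *on $I_n$, the control $\tilde a$ and the continuous part of $b$ are determined by the restriction of $(a,\tilde b)$ to $[0,t_n)$;*

(ii) *$b$ and $\tilde b$ have the same interventions;*

(iii) *$J^\epsilon_T(a,b)\le(1+\eta)J^0_T(\tilde a,\tilde b)+\eta$.*

*Proof of Lemma* 2.1. The contribution of $\phi$ has norm $O(h)$.

Consider next $\gamma=wv$, where $v\in Y_0$, $|w|\le1$ and $w$ is supported in $[s,s+h]$. Put
$$\Phi(\omega)=\int_0^he^{-i\omega t}e^{-s-t}w(s+t)\,dt .$$
Then $|\Phi(\omega)|=|\hat w(1+i\omega)|$, $\|\Phi\|_2^2\le2\pi h$ and $\|\Phi'\|_2\le h\|\Phi\|_2$. Partition $\mathbb R$ into intervals $P$ of length $1/h$. As in the Plancherel–Pólya inequality,
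$$\sum_P\sup_P|\Phi|^2\le\sum_P\Big(h\int_P|\Phi|^2+2\int_P|\Phi\Phi'|\Big)\le6\pi h^2 .$$
Since $\int_Pm_v\le\Theta_{1/h}(v)/h$, formula (1.2) yields
$$\|\mathcal B(wv)\|_{\mathcal H}^2\le3e^{2T}h\,\Theta_{1/h}(v)=o(h). \tag{2.2}$$

Finally, given $\eta>0$, choose finitely many orthonormal vectors in $Y_0$ whose span is within $\eta$ of each point of $C_0$. Apply (2.2) to the components of $\gamma$ along these vectors, and (1.2) to the remainder. Uniformly in $\gamma$,
$$\|\mathcal B\gamma\|_{\mathcal H}\le o(\sqrt h)+\eta e^T\sqrt{Mh}.$$
As $\eta$ is arbitrary, the lemma follows. ∎

*Proof of Lemma* 2.2. Denote the states of the two plays by $y$ and $\tilde y$. Write $F=(f,g)$, and let $F_y(t)$ and $F_{\tilde y}(t)$ be the values of $F$ along the two plays. Let $\nu_1$ and $\nu_2$ count the interventions of $a$ and $\tilde b$. Constants $C$ below are independent of $N$ and of the controls.

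*Step* 1. We construct the map. The interventions of $b$ are prescribed by (ii). At time $t_n$, $1\le n<N$, the control $\tilde a$ performs, in order, the switches which $a$ made in $I_{n-1}$. It makes no others.

Let $d_n$ be the pair of modes of $(a,b)$ just before $t_n$, with $d_0$ the initial pair. Call $I_n$ *quiet* if neither $a$ nor $\tilde b$ intervenes in it. On a quiet $I_n$, both plays are in mode $d_n$. The union $Q$ of the quiet intervals satisfies
$$|[0,T)\setminus Q|\le h(\nu_1+\nu_2). \tag{2.3}$$

Suppose both plays are known on $[0,t_n)$. Put $g_n=g(u^1_*,u^2_*,d_n)$, where $u^i_*\in U^i$ are fixed. We predict the state on $I_n$ by
$$\bar y(t)=S(t)x+\sum_{\tau_j<t_n}S(t-\tau_j)\xi_j+\mathcal L\big(\chi_{[0,t_n)}F_y+\chi_{I_n}(0,g_n)\big)(t).$$
On each completed quiet interval $I_j$, define
$$\Delta=F(\bar y,u^1,u^2,d_j)-F(\bar y,\tilde u^1,\tilde u^2,d_j),$$
$$\Delta_0=e^{-\lambda t}\big[k(\bar y,u^1,u^2,d_j)-k(\bar y,\tilde u^1,\tilde u^2,d_j)\big].$$
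Set both equal to zero on the other completed intervals. The quantities
$$Z_n=\mathcal L(\chi_{[0,t_n)}\Delta)\in\mathcal H,\qquad r_n=\int_0^{t_n}\Delta_0\,dt$$
are determined by the plays on $[0,t_n)$.

For $t\in I_n$, let $(\tilde u^1(t),u^2(t))$ be a saddle point of
$$(v^1,v^2)\mapsto\big\langle(\mathcal L^*Z_n)(t),F(\bar y(t),v^1,v^2,d_n)\big\rangle+r_n^+e^{-\lambda t}k(\bar y(t),v^1,v^2,d_n),$$
where $v^1\in U^1$ maximizes, $v^2\in U^2$ minimizes and $r^+=\max\{r,0\}$. By scaling and continuity, (1.3) holds with any nonnegative coefficient in front of $k$. The saddle set is therefore nonempty and compact. It has closed graph as a function of the parameters, so we may use a fixed Borel selection. This completes the construction, and (i) and (ii) hold.

*Step* 2. We estimate $Z_N$ and $r_N$. The two saddle inequalities give
$$\langle\mathcal L^*Z_n,\Delta\rangle+r_n^+\Delta_0\le0\quad\text{a.e. on }I_n.$$
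Now use $((r+s)^+)^2\le(r^++s)^2$ and Lemma 2.1 to obtain
$$\|Z_{n+1}\|^2+(r_{n+1}^+)^2\le\|Z_n\|^2+(r_n^+)^2+h\delta(h)+h^2\|k\|_\infty^2 .$$
Summing over $n$ gives
$$\|Z_N\|^2+(r_N^+)^2\le C(\delta(h)+h). \tag{2.4}$$
On a quiet $I_n$ we have $y-\bar y=\mathcal L\big(\chi_{I_n}(F_y-(0,g_n))\big)$. Hence Lemma 2.1 also gives
$$\int_Q\|y-\bar y\|^2dt\le T\delta(h). \tag{2.5}$$

*Step* 3. We compare the payoffs. The impulses in the two plays coincide, so
$$y-\tilde y=Z_N+\mathcal L(F_y-F_{\tilde y}-\Delta).$$
The argument of $\mathcal L$ is uniformly bounded. On $Q$ it has the form $(\phi,0)$, with
$$\|\phi\|\le L\|y-\tilde y\|+2L\|y-\bar y\|.$$
Put $\sigma^2=\delta(h)+h(1+\nu_1+\nu_2)$. By (2.3)–(2.5),
$$\|y(t)-\tilde y(t)\|\le\zeta(t)+L\int_0^t\|y-\tilde y\|\,ds,\qquad\text{where }\|\zeta\|_{L^2(0,T)}\le C\sigma .$$
Gronwall's inequality gives $\|y-\tilde y\|_{\mathcal H}\le C\sigma$.

Decompose the difference of the running costs in the same way. The running cost of $(a,b)$ exceeds that of $(\tilde a,\tilde b)$ by at most $r_N+C\sigma$. By (2.4) this is at most $\eta_h(1+\nu_1+\nu_2)$, where $\eta_h=C\sqrt{\delta(h)+h}\to0$.

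Postponing or omitting a switch lowers its discounted cost. Therefore
$$J_T^\epsilon(a,b)\le J_T^0(\tilde a,\tilde b)+\eta_h(1+\nu_1+\nu_2)-\epsilon e^{-\lambda T}\nu_1 . \tag{2.6}$$
Let $\bar c>0$ be an upper bound for $c^1$. Since $k\ge0$,
$$c_0e^{-\lambda T}\nu_2\le J_T^0(\tilde a,\tilde b)+\bar c\,\nu_1 . \tag{2.7}$$
Take $\eta<\epsilon e^{-\lambda T}/\bar c$, and then take $N$ so large that
$$\eta_h\le\min\{\eta,\ \eta c_0e^{-\lambda T},\ \epsilon e^{-\lambda T}-\eta\bar c\}.$$
Inserting (2.7) in (2.6) proves (iii). ∎

*Proof of Theorem* 1.2. Fix $\epsilon>0$ and take $\eta$ and $N$ as in Lemma 2.2.

Let $\alpha$ and $\beta$ be strategies on $[0,T)$. On successive intervals $I_n$ we can determine $\tilde a$, then $\tilde b=\beta(\tilde a)$, then $b$, and then $a=\alpha(b)$. By (iii),
$$\inf_bJ_T^\epsilon(\alpha(b),b)\le(1+\eta)\sup_aJ_T^0(a,\beta(a))+\eta .$$
Optimizing over the strategies and letting $\eta\downarrow0$ gives $V^\epsilon_{+,T}\le V^0_{-,T}$.

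For the other comparison, let $a_n,b_n$ range over controls on $I_n$, and put
$$W=\inf_{b_0}\sup_{a_0}\cdots\inf_{b_{N-1}}\sup_{a_{N-1}}J_T^\epsilon(a,b).$$
All the intermediate quantities are finite, since either player can stop intervening. Nearly optimal choices of the $b_n$ define a nonanticipating strategy, so $V^\epsilon_{-,T}\le W$.

Nearly optimal choices of the $a_n$ define a rule $a=\alpha_h(b)$ which guarantees $W-\eta$, with $a_n$ depending on $b_0,\dots,b_n$. Given $\tilde b$, determine $\tilde a$, $b$ and $a=\alpha_h(b)$ on successive intervals. By (i), the map $\tilde b\mapsto\tilde a$ is nonanticipating. Thus (iii) gives
$$V^\epsilon_{-,T}\le W\le(1+\eta)V^0_{+,T}+2\eta .$$

Let $\eta\downarrow0$, and then let $T\to\infty$ using (2.1). We obtain $V_\pm^\epsilon\le V^0_\mp$. The inequalities $V^\epsilon_\pm\le V^0_\pm$ are immediate. Applying these results after adding a constant to $c^1$ proves (1.5).

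If $D^1$ is a singleton, the surcharge has no effect, and (1.5) gives $V_+=V_-$.

In general, fix an initial position. By (1.5), the open intervals with endpoints $V_+^\epsilon$ and $V_-^\epsilon$ are pairwise disjoint, so only countably many are nonempty. For the same controls, changing $x$ to $x'$ changes the payoff by at most
$$\int_0^\infty e^{-\lambda t}\min\{\|k\|_\infty,\ Le^{Lt}\|x-x'\|\}\,dt .$$
Hence the values are continuous in $x$. It suffices to discard the exceptional surcharges for a countable dense set of positions. ∎

## 3. Nonexistence of value

We now consider the game (1.6) with $x=0$ and $\Theta(v)>0$. Player 1 must produce a displacement which later moves of player 2 cannot cancel. We measure this by a causal spectral factor.

Write $m=m_v$ and $M_v=M\|v\|^2$, so that $0\le m\le M_v$. For a parameter $\ell\ge2$, put
$$\rho=\frac{M_v}{e^\ell-1},\qquad\kappa=\frac{\Theta(v)}{2\pi M_v},\qquad\Gamma=\frac{e^{\kappa\ell}}{16\ell}.$$
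Since $\kappa>0$, we have $\Gamma\to\infty$ as $\ell\to\infty$.

Let $X$ be the outer function on the right half-plane with $|X(i\omega)|^2=1+m(\omega)/\rho$ and $X(1)>0$. Thus
$$\log|X(r+i\omega_0)|^2=\frac1\pi\int_{\mathbb R}\frac{r\,\log(1+m(\omega)/\rho)}{r^2+(\omega-\omega_0)^2}\,d\omega, \tag{3.1}$$
and $|X|\le e^{\ell/2}$.

Let $\mathcal X$ be the Fourier multiplier on $L^2(\mathbb R)$ with symbol $X(i\omega)$. It commutes with translations and has norm at most $e^{\ell/2}$. It is causal: $\mathcal Xw$ on $(-\infty,t)$ depends only on $w$ there. Since $m$ is even, $X(\bar z)=\overline{X(z)}$, so $\mathcal X$ preserves real functions.

To a pair of controls we associate $w(t)=e^{-t}(u^1(t)-u^2(t))$, extended by zero for $t<0$. By (1.2),
$$\|\mathcal Xw\|_2^2=\|w\|_2^2+\frac1\rho\int_0^\infty e^{-2t}\|y(t)\|^2dt,\qquad\|w\|_2^2\le\frac{(1+\Lambda)^2}2 . \tag{3.2}$$

**Lemma 3.1.** *Every bounded interval $I$ of positive length supports a real function $p$ with $|p|\le1$ and $\int_I|\mathcal Xp|^2\ge\Gamma|I|$.*

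**Lemma 3.2.** *Player 1 has a nonanticipating strategy such that, against every control $u^2$,*
$$\int_0^t|\mathcal Xw|^2\ge\frac{\Gamma}{2e^2}\,t\qquad(0\le t\le1). \tag{3.3}$$

*Proof of Lemma* 3.1. We may take $I=[-h,0]$. Put $r=\ell/h$. Since $\Theta_{2r}(v)\ge\Theta(v)$, there is $\omega_0$ with
$$\int_{\omega_0-r}^{\omega_0+r}m\,d\omega\ge r\,\Theta(v).$$
The Poisson kernel in (3.1) is at least $1/(2\pi r)$ on this interval. Concavity of the logarithm gives $\log(1+m/\rho)\ge\ell m/M_v$. Hence, for $z=r+i\omega_0$,
$$|X(z)|^2\ge e^{\kappa\ell}.$$

Let $q(t)=e^{zt}\chi_{(-\infty,0]}(t)$. The Fourier transform of $\mathcal Xq-X(z)q$ is the boundary value of
$$s\mapsto\frac{X(s)-X(z)}{z-s}.$$
This function belongs to the Hardy space $H^2$ of the right half-plane. Therefore $\mathcal Xq=X(z)q$ on $(-\infty,0)$.

Write $q=q_0+q_1$, with $q_0=q\chi_I$. Then
$$\|q_0\|_2^2=\frac{1-e^{-2\ell}}{2r},\qquad\|q_1\|_2^2=\frac{e^{-2\ell}}{2r}.$$
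As $\ell\ge2$, it follows that
$$\|\mathcal Xq_0\|_{L^2(I)}\ge\frac{e^{\kappa\ell/2}\sqrt{1-e^{-2\ell}}-e^{-\ell/2}}{\sqrt{2r}}\ge\frac{e^{\kappa\ell/2}}{2\sqrt{2r}}=\sqrt{2\Gamma h}.$$
Since $\mathcal X$ preserves real functions, either $\operatorname{Re}q_0$ or $\operatorname{Im}q_0$ serves as $p$. ∎

*Proof of Lemma* 3.2. All our responses will vanish after time $1$.

*Step* 1. Let a control $u^2$, a time $s\in[0,1)$ and a control $u^1$ on $[0,s)$ be given. We claim that $u^1$ has an extension for which
$$\int_s^t|\mathcal Xw|^2\ge\frac\Gamma{2e^2}(t-s)\qquad(s\le t\le1). \tag{3.4}$$

For $n\ge1$, put
$$I_n=\big(s+2^{-n}(1-s),\ s+2^{1-n}(1-s)\big],$$
and let $p_n$ be given by Lemma 3.1 for $I_n$. For a sequence of signs $(\sigma_n)$, set $u^1(t)=\sigma_ne^{t-1}p_n(t)$ on $I_n$. Then $|u^1|\le1$. Consider the conditions
$$\int_{I_n}|\mathcal Xw|^2\ge e^{-2}\Gamma|I_n|. \tag{3.5}$$

By causality, the $n$th condition involves only the signs $\sigma_j$ with $j\ge n$. Whatever the signs with $j>n$ are, the parallelogram law shows that one value of $\sigma_n$ satisfies it. Choosing $\sigma_N,\sigma_{N-1},\dots,\sigma_1$ in turn, we can satisfy the first $N$ conditions.

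The map $(\sigma_n)\mapsto w\in L^2$ is continuous on the compact space $\{-1,1\}^{\mathbb N}$. Each condition therefore defines a closed set, and some sequence satisfies all of them. The intervals $I_n$ contained in $(s,t]$ fill at least half of it, so (3.4) follows.

*Step* 2. The extension in Step 1 uses the future of $u^2$. To obtain a strategy, well-order the controls of player 2 and define $\alpha$ by transfinite recursion.

Suppose that $\alpha$ has been defined on the predecessors of $u$, is nonanticipating there, and satisfies (3.3). Let $s$ be the supremum of those $t\in[0,1]$ for which $u$ agrees on $[0,t)$ with some predecessor. Put $s=0$ for the first control.

For $t<s$, define $\alpha(u)$ on $[0,t)$ as the response to any such predecessor. These prescriptions are consistent, by nonanticipativity. Causality and continuity in $t$ give (3.3) for $t\le s$. If $s<1$, extend $\alpha(u)$ by Step 1. Then (3.3) holds on all of $[0,1]$.

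Suppose $u$ agrees with a predecessor $u'$ on $[0,t)$. Then $\min\{t,1\}\le s$, and hence $\alpha(u)=\alpha(u')$ on $[0,t)$. Thus the recursion preserves nonanticipativity. ∎

*Proof of Theorem* 1.3. Assumptions (A1) and (A2) are clear, and (1.3) holds because the controls are separated. The strategy $u^2=u^1$ keeps $y=0$, so $V_-(0)=0$.

Choose $\ell$ so large that
$$\frac{\Gamma}{2e^2}\ge1+\frac{(1+\Lambda)^2}2.$$
By (3.2) and Lemma 3.2, player 1 can guarantee
$$\int_0^\infty e^{-2t}\|y(t)\|^2dt\ge\rho. \tag{3.6}$$
By (1.1), there is $C_1\ge1$ with $\|y(t)\|\le C_1(1+t)$ for all controls. Choose $T$, independently of the controls, so that the part of (3.6) beyond $T$ is at most $\rho/2$. On $[0,T]$ we have $\|y\|^2\le C_1^2(1+T)^2k(y)$. Consequently
$$V_+(0)\ge\frac{\rho\,e^{-\lambda T}}{2C_1^2(1+T)^2}>0 .\qquad∎$$

*Remark* 3.3. Both values are continuous, so they differ on a ball about the origin.

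The obstruction also appears without a well-ordering. Suppose player 2 must fix his control at the start of each interval of a finite partition of $[0,1]$. Player 1 can then choose the signs of the pulses successively, as in (3.5). This gives the same lower bound, however fine the partition is.

## 4. Examples

Suppose first that $A$ is skew-adjoint. The spectral theorem gives
$$m_v(\omega)=\int_{\mathbb R}\frac{d\mu_v(s)}{1+(\omega-s)^2}, \tag{4.1}$$
where $\mu_v$ is the spectral measure of $Bv$, possibly of infinite mass.

For an interval $I$, we have
$$\int_Im_v\,d\omega=\int_{\mathbb R}\frac{\mu_v(I-s)}{1+s^2}\,ds\le\pi\sup_s\mu_v(I-s).$$
On the other hand, the integral of $m_v$ over the $r$-neighbourhood of $I$ is at least $2\mu_v(I)\arctan r$. Letting $|I|\to\infty$ and then $r\to\infty$ gives
$$\Theta(v)=\pi\lim_{R\to\infty}\sup_a\frac{\mu_v([a,a+R])}R . \tag{4.2}$$

Let $\Omega\subset\mathbb R^n$ be a bounded smooth domain and $Y=L^2(\partial\Omega)$. We let the input be the Dirichlet boundary value.

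**Theorem 4.1.** *Assumption (A0) holds in each of the following cases.*

(i) *For $y_t=\Delta y$ in $L^2(\Omega)$, we have $Y_0=Y$.*

(ii) *For $y_t=i\Delta y$ in $H^{-1}(\Omega;\mathbb C)$, regarded as a real space, we have $Y_0=Y$.*

(iii) *For $y_{tt}=\Delta y$ in $L^2(\Omega)\times H^{-1}(\Omega)$, we have $Y_0=\{0\}$. In fact, $\inf_\omega m_v(\omega)>0$ for every $v\ne0$.*

*Proof.* The Dirichlet control operators in (ii) and (iii) are $L^2$-admissible in the stated spaces [15, Chapter 10]. This gives (A0) in those two cases.

For $s\notin(-\infty,0]$, let $P_sv\in L^2(\Omega)$ solve $\Delta P=sP$ with boundary value $v$. That is,
$$\int_\Omega P_sv\,(s-\Delta)\varphi=-\int_{\partial\Omega}v\,\partial_{\mathbf n}\varphi\qquad(\varphi\in H^2\cap H^1_0). \tag{4.3}$$
The transfer functions in the three cases are $P_zv$, $P_{-iz}v$ and $(P_{z^2}v,zP_{z^2}v)$.

Let $(\phi_j)$ be an orthonormal basis of real Dirichlet eigenfunctions, with $-\Delta\phi_j=\omega_j^2\phi_j$ and $\omega_j>0$. We use the norm $\|y\|_{H^{-1}}^2=\sum\omega_j^{-2}|\langle y,\phi_j\rangle|^2$. Put
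$$v_j=-\frac1{\omega_j}\int_{\partial\Omega}v\,\partial_{\mathbf n}\phi_j .$$
Then (4.3) gives $\langle P_sv,\phi_j\rangle=\omega_jv_j/(s+\omega_j^2)$.

For the wave equation, (4.1) therefore holds with $\mu_v=\frac12\sum v_j^2(\delta_{\omega_j}+\delta_{-\omega_j})$. Since $m_v\le M\|v\|^2$, we obtain
$$\sum_{|\omega_j-\omega|\le1}v_j^2\le C\|v\|^2\qquad(\omega\in\mathbb R). \tag{4.4}$$

In case (i), (4.4) gives
$$\|S(t)Bv\|^2=\sum\omega_j^2v_j^2e^{-2\omega_j^2t}\le Ct^{-3/2}\|v\|^2\qquad(0<t\le1).$$
So $\|S(t)B\|$ is integrable near zero, which proves (A0). Moreover,
$$m_v(\omega)=\sum_j\frac{\omega_j^2v_j^2}{(1+\omega_j^2)^2+\omega^2}\to0\qquad(|\omega|\to\infty)$$
by dominated convergence. Hence $\Theta(v)=0$.

In case (ii), regarding the state space as real symmetrizes the spectral measure, and $\mu_v=\frac12\sum v_j^2(\delta_{\omega_j^2}+\delta_{-\omega_j^2})$. The $\omega_j$ whose squares lie in a given interval of length $R$ lie in an interval of length $\sqrt R$. By (4.4),
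$$\mu_v([a,a+R])\le C(1+\sqrt R)\|v\|^2,$$
and (4.2) gives $\Theta(v)=0$.

In case (iii), let $r$ denote the distance to $\partial\Omega$. Choose $\psi\in C^\infty(\overline\Omega)$, supported in a boundary collar where $r$ is smooth, with $\int_{\partial\Omega}v\psi\ne0$. For $z=1+i\omega$, take
$$\varphi=\psi\,\frac{\sinh(zr)}z .$$
On the boundary, $\varphi=0$ and $\partial_{\mathbf n}\varphi=-\psi$. Since $|\nabla r|=1$,
$$(z^2-\Delta)\varphi=-(\psi\Delta r+2\nabla\psi\cdot\nabla r)\cosh(zr)-\Delta\psi\,\frac{\sinh(zr)}z .$$
This is bounded uniformly in $\omega$. Now (4.3) gives $|\int_{\partial\Omega}v\psi|\le C\|P_{z^2}v\|_{L^2}$, with $C$ independent of $\omega$. Hence $\inf m_v>0$. ∎

*Remark* 4.2. In case (iii) there is an explicit strategy for Theorem 1.3. Put $u^1=-1$ when $u^2\ge0$, and $u^1=1$ otherwise. Then $|u^1-u^2|\ge1$, and (1.2) gives (3.6) with $\rho$ replaced by $\frac12\inf m_v$.

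In case (ii), $m_v$ need not tend to zero. For $\Omega=(0,\pi)$ and unit input at one end, $m_v(j^2)\ge1/\pi$ for all $j\ge1$. So decay of the transfer function is strictly stronger than thinness.

*Example* 4.3. Let $\mathbb E=L^2(\mathbb R/2\pi\mathbb Z)$, $A=\partial/\partial\zeta$ and $Y=\mathbb R$. For a set $\mathcal N$ of positive integers, take the actuator
$$B1=\sum_{j\in\mathcal N}\cos j\zeta .$$
Bessel's inequality gives (A0). The measure $\mu_1$ is a constant multiple of counting measure on $\mathcal N\cup(-\mathcal N)$. By (4.2), the actuator is thin exactly when $\mathcal N$ has upper Banach density zero.

For $\mathcal N=\{2^n+j:1\le j\le n\}$, that density is one, although the actuator belongs to $H^{-\theta}$ for every $\theta>0$. The game (1.6) then has no value. By moving the blocks farther out, one can also arrange $\sum_{j\in\mathcal N}a_j<\infty$ for any prescribed positive sequence $a_j\to0$.

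For $\mathcal N=\{\lfloor j\log j\rfloor:j\ge2\}$, the gaps tend to infinity, so the density is zero. This actuator does not belong to $H^{-1/2}$, yet Theorem 1.2 applies to it.

## 5. Conclusions

The requirement in [13] that the controlled term take values in the state space can be relaxed, and $Y_0$ is the largest input subspace in which the continuous controls can then act freely. Under the Isaacs condition, hybrid games whose continuous inputs vary in $Y_0$ have a value, apart from countably many surcharges when the maximizer also switches. Each direction outside $Y_0$ gives a pursuit game without a value, however large the pursuer's control bound is. By Example 4.3, even an arbitrarily small loss of Sobolev regularity can cause this failure.

For the wave equation the two kinds of control behave differently. Boundary data which depend only on the switching modes satisfy (1.4), so Theorem 1.2 applies. Continuous control of any nonzero boundary profile by both players can destroy the value.

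The necessity statement concerns the class of games with a given input direction, and an individual game violating (1.4) may still have a value. We have not treated state-dependent boundary inputs, nor characterized the value as a viscosity solution.
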